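# Limits of faithfulness for Gaussian VAR processes with instantaneous effects: Sign rigidity and dense violations

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a linear Gaussian model on a finite DAG, the unfaithful parameters form a closed null set. González-Pérez extended the null-set statement to Gaussian VARMA processes. We show that closedness can fail in an extreme way. First, we consider Gaussian VAR($p$) models in which every component depends on its own $p$-th lag and the summary graph is connected and sparse in an explicit sense. Outside a null set of parameters, the *signs* of the partial correlations determine the process up to units of measurement. The faithful parameters with unit innovation variances therefore form a set which is either empty, or has full measure and is homeomorphic to the irrational numbers. A bivariate VAR(3) model, treated separately, has a faithful set of the second kind. Second, unfaithful parameters are everywhere dense as soon as a connected Gaussian VAR model has two autoregressive components with no edge between them and no common child. Finally, for a Gaussian AR($p$) process with uniformly drawn stable coefficients, faithfulness survives all small perturbations with probability at most $1/p$.

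## 1 Introduction

Constraint-based causal discovery reads missing edges off conditional independencies. This requires faithfulness, an assumption usually defended by arguing that its violations are exceptional. For a finite DAG they are exceptional in two senses. They have Lebesgue measure zero [13, 14], and the faithful parameters form an open dense set [3]. A faithful model thus has a margin: a small change of its coefficients changes neither its independencies nor the sign of any dependence.

For time series, the global Markov property was proven for VAR processes in [16], and for VARMA processes with instantaneous effects by González-Pérez [9]. Theorems 4 and 5 of [9] add that a Gaussian process is almost surely faithful when its coefficients and variances are drawn from a density. It is natural to ask whether a margin exists here too. There are infinitely many constraints, but they are highly repetitive and involve only finitely many parameters.

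Several works are close to this question. The volume of nearly unfaithful parameters of a finite DAG is bounded from below in [17]. A particular cancellation in bivariate autoregressions is analysed in [12]. In [1], deciding whether a conditional independence eventually holds in a dynamic Bayesian network is shown to be Skolem-hard. Sign patterns of partial correlations of finite Gaussian vectors are studied in [2] under the name of oriented gaussoids. To our knowledge, neither the topology of the faithful set of a time series nor the recovery of its parameters from these signs has been studied.

Our main result is that, for sparse Gaussian VAR($p$) models in which every component depends on its own $p$-th lag, no two generic parameters share a sign pattern unless they differ only by units. Within such a model, no correlation can be changed continuously, by however little, without passing through a violation of faithfulness.

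Section 2 fixes the notation. Section 3 presents this rigidity theorem and a bivariate example. Section 4 shows that violations are dense under a much weaker graphical condition. Section 5 returns to the unrestricted parameter space of [9], and Section 6 discusses what remains open. The proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Models and graphs

We consider the stationary solution of
$$S_t=A_0S_t+A_1S_{t-1}+\dots+A_pS_{t-p}+\varepsilon_t,\qquad \varepsilon_t\overset{\text{i.i.d.}}{\sim}\mathcal N(0,\Gamma),$$
in $\mathbb R^d$. The matrix $\Gamma$ is diagonal and positive, the instantaneous effects are acyclic, and all roots of
$$\chi(\lambda)=\det\big((I_d-A_0)\lambda^p-A_1\lambda^{p-1}-\dots-A_p\big)$$
lie in the open unit disc. The full-time DAG $\mathcal G$ has an edge $S^j_{t-k}\to S^i_t$ whenever $(A_k)_{ij}\ne0$. By the global Markov property [9, Thm. 2], $d$-separation of finite node sets implies conditional independence.

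Until Section 5 the graph $\mathcal G$ is fixed, and $\Theta$ is the open set of parameters (non-zero coefficients and variances) with this graph. Two parameters are *equivalent* if their processes differ by multiplying each component by a positive constant. Each equivalence class meets $\Theta_1=\{\theta\in\Theta:\Gamma=I_d\}$ exactly once.

**Definition 1 (Summary graph).** The summary graph has an edge $j\to i$ if some $(A_k)_{ij}$ is non-zero. A component is *autoregressive* if it has a self-loop. It is *persistent* if it lies on a directed cycle or is an ancestor of one, self-loops included. Two distinct components are *neighbours* if one is a parent of the other or they have a common child.

### 2.2 Faithful, generic and regular parameters

A *partial covariance* is a quantity $\mathrm{Cov}_\theta(x,y\mid B)$, where $x\neq y$ are nodes outside a finite node set $B$.

**Definition 2 (Faithful, generic and opposed parameters).** A parameter is *faithful* if a partial covariance vanishes at it only when $B$ $d$-separates $x$ and $y$. It is *generic* if every partial covariance that vanishes at it vanishes on all of $\Theta$. Two parameters are *opposed* if some partial covariance is positive at one and negative at the other.

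Write the equation of a node $z$ as $\sum_x m_z(x)\,x=\varepsilon_z$, with $m_z(z)=1$ and $\mathrm{Var}(\varepsilon_z)=\sigma_z^2$. For an ancestral node set $W$, let $M(W)$ be the moralized graph of $\mathcal G_W$ and put
$$K^W_{xy}=\sum_{z\in W}\sigma_z^{-2}\,m_z(x)\,m_z(y).\tag{1}$$

**Definition 3 (Regular parameter).** A parameter is *regular* if $K^W_{xy}\neq0$ whenever $W$ is ancestral and $x,y$ are adjacent in $M(W)$.

**Proposition 1.** *The generic parameters form a $G_\delta$ set of full measure, both in $\Theta$ and in $\Theta_1$. The regular parameters form an open set containing them. The faithful set is either empty or equal to the generic set.*

*Remark.* The faithful set can be empty when some coefficients are fixed at zero. For $X_t=aX_{t-1}+bX_{t-3}+\varepsilon_t$, time reversal turns $X_0\perp\!\!\!\perp X_2\mid X_{-1},X_1$ into $X_0\perp\!\!\!\perp X_2\mid X_1,X_3$, although $X_0\to X_3\leftarrow X_2$. For this reason we state rigidity for generic parameters, which always exist.

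## 3 Sign rigidity

### 3.1 Sign rigidity for sparse VAR processes

**Definition 4 (Sparse summary graph).** A connected summary graph with $d\ge3$ is *sparse* if, for every connected set $R$ of three components, some component outside $R$ has no neighbour in $R$. Connectedness ignores edge directions.

A directed chain of at least six components is sparse. So is every connected graph with $d\geq3$ in which each component has at most $d/3$ neighbours.

**Theorem 1 (Sign rigidity).** *Assume that the summary graph is connected and sparse, and that all diagonal entries of $A_p$ are non-zero. If $\theta$ is generic and $\theta'$ is regular, then $\theta$ and $\theta'$ are either equivalent or opposed. In particular, two generic parameters whose partial correlations have the same signs are equivalent.*

**Corollary 1.** *Under these assumptions on the graph, the generic parameters in $\Theta_1$ form a set homeomorphic to $\mathbb R\setminus\mathbb Q$. Every connected set of faithful parameters lies in one equivalence class.*

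The conclusion cannot be strengthened, since equivalent parameters have the same partial correlations.

The proof has three steps.

1. By conditioning, we isolate a long loop which runs backwards in time along one component and forwards along another. As a node moves around the loop, a certain partial covariance changes sign where the two routes carry comparable correlation. Signs thus compare the routes up to a bounded factor.
2. We insert many copies of an obstacle into one route, which turns this rough comparison into an exact identity.
3. The interaction between two distant obstacles then reveals individual correlations.

### 3.2 A bivariate example

**Proposition 2.** *If every node of $\mathcal G$ has at most one parent or has no child, then every generic parameter is faithful.*

**Theorem 2 (A totally disconnected faithful set of full measure).** *Consider*
$$X_t=bX_{t-3}+\varepsilon^X_t,\qquad Y_t=aX_t+cX_{t-1}+\varepsilon^Y_t,$$
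*with standard Gaussian innovations, $0<|b|<1$ and $ac\neq0$. Any two distinct parameters $(a,b,c)$ are opposed. The faithful set has full measure and is homeomorphic to $\mathbb R\setminus\mathbb Q$.*

### 3.3 A comment on [3]

Boeken, Forré and Mooij consider regular exponential-family models on a finite DAG. They show that one faithful parameter is enough for the faithful set to be open, dense and of full measure. Proposition 1 carries the last two conclusions over to Gaussian VAR models. Theorem 2 shows that the first one fails: in that model the faithful set contains no ball, and not even a non-constant curve.

## 4 Density of faithfulness violations

If we only ask for empty interior, far less is needed than in Theorem 1.

**Theorem 3 (Dense violations).** *Let $i\ne j$ be autoregressive components in the same connected component of the summary graph. Assume that neither is a parent of the other and that they have no persistent common child. Then the unfaithful parameters are dense in $\Theta$.*

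*More precisely, for almost every $\theta$ and all large $N$, changing one autoregressive coefficient of $i$ by at most $C(\theta)/N$ produces a violation of faithfulness within $N$ consecutive time points.*

The theorem covers the chain $I\to X\to Y$ and the fork $X\leftarrow H\to Y$ with autoregressive components, whatever their lags.

**Example 1.** Let $X$ and $Y$ be independent AR(1) processes with coefficients $a$ and $b$, and let $Z_t=\alpha X_t+\beta Y_t+\varepsilon^Z_t$. Almost every parameter is faithful by Proposition 2. None is an interior point of the faithful set, by Theorem 3. For $0<b<a<1$ the mechanism is visible directly. If $0<m<N$, then
$$\mathrm{Cov}(Z_0,Y_m\mid Z_N)=\beta\,\mathrm{Var}(Y_0)\big(b^m-b^{N-m}\,\mathrm{Corr}(Z_0,Z_N)\big).$$
This changes sign at $m=\frac N2\big(1+\frac{\log a}{\log b}\big)+O(1)$. A change of order $1/N$ in $a$ moves that point across an integer.

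**Corollary 2.** *Under the assumptions of Theorem 3, let $\mathcal G$ be known. Every level-$\alpha$ test of the null hypothesis "$\theta$ is unfaithful" based on $S_1,\dots,S_n$ has power at most $\alpha$ on all of $\Theta$.*

## 5 VARMA processes with unrestricted coefficients

In [9, Thms. 4 and 5] a moving-average part $\sum_{l=1}^qB_l\varepsilon_{t-l}$ is allowed. All entries of $A_1,\dots,A_p,B_1,\dots,B_q$, and those of $A_0$ below the diagonal, are free. Faithfulness refers to $m$-separation in the marginalized full-time graph, for which the global Markov property also holds [9, Thm. 3]. In this space a margin can exist, but not almost surely.

**Proposition 3.** *Let $p\geq1$.*

1. *If $q=0$, the faithful set has non-empty interior.*
2. *For any $q$, a parameter is a limit of unfaithful parameters if the roots of $\chi$ of largest modulus are one pair of simple non-real roots. For $dp\ge2$ these parameters form a non-empty open set.*
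3. *Let $d=1$ and $q=0$, and draw the coefficients uniformly from the stability region. The interior of the faithful set has probability at most $1/p$. For $p=2$ it has probability exactly $1/3$.*

Item 1 shows that the graphical assumptions of Theorems 1 and 3 cannot simply be dropped. Item 2 shows that, for $dp\ge2$, "almost surely" in [9] cannot be replaced by "on an open dense set".

## 6 Conclusions and future work

Almost sure faithfulness of a Gaussian time series need not come with any margin. Under the assumptions of Theorem 3 no parameter has one. Under those of Theorem 1, the violations separate every two inequivalent generic parameters.

These results concern exact independencies over unbounded time windows. They do not contradict the consistency of algorithms that test a fixed finite list of statements.

We have not decided which graphs in Theorem 1 admit a faithful parameter. We also leave open whether rigidity holds with moving-average terms, and which graphs exactly have a faithful set with non-empty interior.

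## A Proofs

### A.1 Gaussian conditioning

Let $W$ be ancestral and $U\subset W$. Write $\partial U$ for the nodes outside $U$ adjacent to $U$ in $M(W)$. Write $\Sigma_U$ for the inverse of the principal submatrix $K^W_U$.

If $U$ and $B$ are finite and $\partial U\subset B\subset W\setminus U$, then
$$\mathrm{Cov}(U\mid B)=\Sigma_U.\tag{2}$$
To see this, factorize the density of a long time window of $W$ given its past. The factors involving $U$ depend only on $U\cup\partial U$, and their quadratic part in $U$ is $K^W_U$.

We use three standard facts. The additive distance in (F3) is familiar from latent tree models [5].

- **(F1)** The spectral density is bounded and uniformly positive definite. Hence every $\Sigma_U$, with $U$ finite or not, has spectrum in $[\delta,1/\delta]$, where $\delta>0$ is locally uniform in $\theta$.
- **(F2)** If $U_n\uparrow U$, then $\Sigma_{U_n}\to\Sigma_U$ entrywise. So two parameters which are not opposed cannot give strictly opposite signs to an entry of any $\Sigma_U$.
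- **(F3)** Let $\rho$ be the correlation under $\Sigma_U$, and let $D=-\log|\rho|$. If $x$ separates $u$ from $v$ within $U$ in $M(W)$, then $\rho(u,v)=\rho(u,x)\rho(x,v)$, so $D$ is additive. Moreover $D(x,y)=-\log|J|+O(1)$, where $J$ is the off-diagonal entry of the Schur complement of $K_U^W$ onto $\{x,y\}$. The error depends only on $\delta$. The number $J$ depends only on $K^W_{xy}$ and on the connected parts of $U\setminus\{x,y\}$ adjacent to both $x$ and $y$.

**Proof of Proposition 1.** The autocovariances solve a Lyapunov equation, so each partial covariance is a continuous rational function on $\Theta$. There are countably many of them, and their zero sets are invariant under equivalence. This gives the first claim.

The entries in Definition 3 are finitely many polynomials in the coefficients and inverse variances. None is the zero polynomial, since in (1) the terms linear in the coefficients have sign $-$ and the quadratic terms have sign $+$. By (2) with $U=\{x,y\}$, each vanishes exactly where a partial covariance does. This gives the second claim.

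By the Markov property, faithful parameters are generic. If a faithful parameter exists, every identically vanishing partial covariance corresponds to a $d$-separation, so generic parameters are faithful. ∎

### A.2 Tracks and loops

The nodes of the persistent components form an ancestral set. Denote its moralized graph by $M$ and its matrix (1) by $K$.

For an autoregressive component $i$, let $s\le p$ be the largest lag at which two of its nodes are adjacent in $M$. A *track* of $i$ is a set $T=\{S^i_{t+ms}:m\in\mathbb Z\}$, and $s$ is its *step*. It is an induced path of $M$, and we label its nodes by $m$.

For regular $\theta$, the matrix $K_T$ is tridiagonal Toeplitz, with diagonal entry $k_0$ and off-diagonal entry $k_1\neq0$. Hence
$$\Sigma_T(m,n)=g\lambda^{|m-n|},\qquad g>0,\quad 0<|\lambda|<1,\quad \lambda+\lambda^{-1}=-k_0/k_1 .$$
The *rate* of the track is $\ell=-s^{-1}\log|\lambda|$.

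**Lemma 1 (Loops).** *Let $T_1,T_2$ be disjoint tracks, with steps $s_1,s_2$, which are non-adjacent in $M$ and joined by a path in $\mathcal G$. There is a constant $c$ with the following property. For every large multiple $N$ of $s_1s_2$ there are an ancestral set $W$, a node $w\notin W$ with $PA(w)\subset W$, and an induced path $\Pi$ of $M(W)$ from a node $u$ to a node $v$, such that:*

1. *the nodes of $W$ with times in $[0,N]$ are exactly the persistent ones;*
2. *$u$ and $v$ are the only parents of $w$ on $\Pi$;*
3. *$w$ has time in $(N,N+c]$, and $\Pi$ has times in $[-c,N+c]$;*
4. *within the times $[p,N-p]$, the path $\Pi$ consists of $T_1$, traversed backwards, and then $T_2$, traversed forwards.*

*Proof.* A finite node set has finitely many non-persistent ancestors, because non-persistent components lie on no cycle. Translate the joining path by multiples of $s_1s_2$ to obtain two copies. The first has times in $[-c,0)$. The second, together with its non-persistent ancestors, has times in $(N,N+c-p]$. Here $c$ does not depend on $N$.

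Let $W_0$ consist of all nodes with negative times and all persistent nodes with times at most $N$. List in topological order the persistent nodes with times in $(N,N+c]$ and the non-persistent ancestors of the second copy. Adding the first $k$ listed nodes to $W_0$ gives an ancestral set $W_k$. Let $H_k$ be the subgraph of $M(W_k)$ induced by those $k$ nodes and the track nodes with times in $[0,N]$.

The segments of $T_1$ and $T_2$ over $[0,N-p]$ lie in different connected components of $H_0$. They lie in the same component of the last $H_k$. Let $w$ be the listed node whose addition first connects them. Let $W$ be the ancestral set just before this addition, and $C_1,C_2$ the two components at that stage. All new edges lie within $\{w\}\cup PA(w)$, so both $C_1$ and $C_2$ contain a parent of $w$.

Now restrict $M(W)$ to $C_1\cup C_2$ and the nodes with times in $[-c,0)$. The first copy of the joining path connects the two tracks in this graph. Let $\Pi$ be a shortest path in it from $PA(w)\cap C_1$ to $PA(w)\cap C_2$. It is induced, and properties 1–3 hold.

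The path must visit a negative time. Edges span at most $p$ time steps, and a track node with time in $[p,N-p]$ is adjacent in this graph only to its two track neighbours. This gives property 4. ∎

### A.3 Obstacles

In this subsection $T_1$ and $T_2$ have the same step. An *obstacle* is a finite modification of $T_1$ of one of two kinds.

- We add or remove finitely many persistent nodes, none of them in $T_2$ or adjacent to it. The resulting set $U$ has precision matrix $K_U$.
- We observe finitely many childless nodes. Each has only persistent parents, exactly one in $T_1$ and none in $T_2$. This adds finitely many diagonal terms to $K_{T_1}$.

An obstacle can be translated along $T_1$ and inserted into a long loop, far from both ends. For the second kind, the observed nodes are added to $W$.

Let $K_O$ be the precision matrix of an obstacle and $\Sigma_O=K_O^{-1}$. We borrow the scattering formalism for Jacobi operators [15]. There is a unique solution $\psi^+$ of $K_O\psi^+=0$ of the form
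$$\psi^+(m)=\lambda^m+\mu^+\lambda^{-m}\quad(m\ll0),\qquad \psi^+(m)=\tau\lambda^m\quad(m\gg0).$$

For existence, take a track node $x$ far to the left. To the left of the obstacle, $\Sigma_O(x,m)-g\lambda^{|m-x|}$ solves the homogeneous recurrence and is square-summable, so it is a multiple of $\lambda^{-m}$. To the right, $\Sigma_O(x,m)$ is a multiple of $\lambda^m$. We may therefore define $\psi^+$ by
$$\Sigma_O(x,z)=g\lambda^{-x}\psi^+(z)\quad\text{for all $z$ from $x$ onwards},\tag{3}$$
and extend it to the left by the recurrence. For uniqueness, the difference of two such solutions is square-summable and lies in the kernel of $K_O$.

Define $\psi^-$ and $\mu^-$ by exchanging left and right. We call the obstacle *transmitting* if $\tau\ne0$.

Equation (3) gives $\Sigma_O(x,x)=g(1+\mu^+\lambda^{-2x})$. Removing a finite set $Z$ from an obstacle $U$ of the first kind amounts to conditioning on $Z$. Hence
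$$\mu^\pm(U)-\mu^\pm(U\setminus Z)=g\,\psi_U^\pm(Z)^\top\,\Sigma_U(Z,Z)^{-1}\,\psi_U^\pm(Z).\tag{4}$$

For large $n$, an obstacle $O_1$ followed by $O_2$ shifted $n$ steps to the right has
$$\tau=\frac{\tau_1\tau_2}{1-\mu_1^-\mu_2^+\lambda^{2n}}.\tag{5}$$
Indeed, take $\psi_1^++A\psi_1^-$ around $O_1$ and $\tilde A\lambda^n\psi_2^+(\cdot-n)$ around $O_2$. These agree between the obstacles when $\tilde A=\tau_1+A\mu_1^-$ and $A=\tilde A\mu_2^+\lambda^{2n}$. Then $\tau=\tilde A\tau_2$.

### A.4 What the signs measure

From now on, primes denote quantities computed at $\theta'$. Consider a loop, possibly with an obstacle. Let $U$ be the node set of the modified path, and put $B=(\partial U\cup PA(w))\setminus U$. For a node $x\in U$ separating $u$ from $v$, define
$$\Delta(x)=\log|\rho(x,u)|-\log|\rho(x,v)|.$$

**Lemma 2.** *There is a constant $C_0$, locally uniform in $(\theta,\theta')$ and independent of the loop and obstacle, with the following property. Suppose $\Delta(x)$ and $\Delta'(x)$ have opposite signs and both exceed $C_0$ in modulus, where $\Delta(x)$ is finite and $\Delta'(x)=\pm\infty$ is allowed. Then $\theta$ and $\theta'$ are opposed by a partial covariance among the nodes $\{x,u,v,w\}\cup B$.*

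*Proof.* Suppose not. Condition on $B$ and scale $x,u,v$ to unit variance. Then $w=\alpha u+\beta v+\varepsilon_w$ up to a constant, with $\varepsilon_w$ independent of the nodes of $W$. By (F1), $|\alpha|$ and $|\beta|$ lie in a fixed compact subset of $(0,\infty)$.

Change the signs of $u,v,w$ so that $\rho_u=\rho(x,u)$, $\rho_v=\rho(x,v)$ and $\alpha$ are positive at $\theta$. The same changes give $\rho_u',\rho_v'\ge0$. A coefficient has the sign of the partial covariance of child and parent given the other parents. So $\alpha'>0$, and $\beta'$ has the sign of $\beta$.

If $\beta<0$, consider
$$\mathrm{Cov}(x,w\mid B)=\alpha\rho_u-|\beta|\rho_v.$$
If $\beta>0$, use $\rho(u,v)=\rho_u\rho_v$ to obtain
$$\mathrm{Var}(w\mid B)\,\mathrm{Cov}(x,u\mid B,w)=(\beta^2+\alpha\beta\rho_u\rho_v+\sigma_w^2)\,\rho_u-(\alpha\beta+\beta^2\rho_u\rho_v)\,\rho_v .$$
In both cases, and at both parameters, the right side has the form $c_1\rho_u-c_2\rho_v$ with $c_1,c_2$ in a fixed compact subset of $(0,\infty)$. It therefore has the sign of $\Delta(x)$ once $|\Delta(x)|>C_0$, and likewise at $\theta'$. This is a contradiction. ∎

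**Lemma 3.** *Let $T_1,T_2$ be as in Lemma 1, with rates $\ell_1,\ell_2$, and let $\theta,\theta'$ be regular. Put $\xi=(\ell_2-\ell_1)/(2\max(\ell_1,\ell_2))$.*

*(a) If $N$ is as in Lemma 1 and $|\xi-\xi'|>C/N$, then $\theta$ and $\theta'$ are opposed within a time window of length $N+O(1)$. The constant $C$ is uniform on compact sets of regular parameters.*

*Assume now that the tracks have the same step and that $\theta,\theta'$ are not opposed. Put $\gamma=\ell_1'/\ell_1$, and let "transmitting" refer to $\theta$.*

*(b) Every transmitting obstacle satisfies $|\tau'|=|\tau|^\gamma$.*

*(c) Suppose that some transmitting obstacle has $\mu^+\ne0$ and some has $\mu^-\ne0$. Then $\gamma=1$, and there are constants $\kappa^\pm\neq0$ such that $(\mu^\pm)'=\kappa^\pm\mu^\pm$ for all transmitting obstacles.*

*Proof.* (a) Give a track node $x$ with time $t\in[p,N-p]$ the coordinate $z=-t$ on $T_1$ and $z=t$ on $T_2$. By (F3) and comparison with the infinite track, a track segment of duration $t$ has $D$-length $\ell t+O(1)$. The path $\Pi$ has a bounded number of other edges, and each has bounded $D$-length by regularity. Thus
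$$\Delta(x)=f(z)+O(1),\qquad f(z)=(\ell_2-\ell_1)N-\begin{cases}2\ell_1z,&z\le0,\\ 2\ell_2z,&z\ge0.\end{cases}$$
The function $f$ is strictly decreasing and vanishes at $z=\xi N$, where $|\xi|<1/2$. The available coordinates have bounded gaps. Apply Lemma 2 to a node near the midpoint of $\xi N$ and $\xi'N$.

(b) By (a), $\xi=\xi'$. Since $\xi$ is strictly increasing in $\ell_2/\ell_1$, we have $\ell_2'=\gamma\ell_2$.

Insert the obstacle near time $3N/4$. By (3) and (F3), it adds $-\log|\tau|+O(1)$ to the $D$-length of a segment containing it. So for large $N$ and $|z|\le2N/3$,
$$\Delta(x)=f(z)+\log|\tau|+O(1),\qquad \Delta'(x)=\gamma f(z)+\log|\tau'|+O(1).$$
The errors are bounded independently of $N$ and of the obstacle.

For large $N$ we can choose $x$ with $C_0<\Delta(x)\le C_0+O(1)$. Lemma 2 then gives $\Delta'(x)\ge-C_0$, and in particular $\tau'\ne0$. Choosing $\Delta(x)$ just below $-C_0$ gives the reverse bound. Hence
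$$\big|\log|\tau'|-\gamma\log|\tau|\big|\le C_1$$
for all transmitting obstacles, with a single constant $C_1$.

Apply this to $k$ copies of one obstacle. By (5), their joint transmission coefficients tend to $\tau^k$ and $(\tau')^k$ as the gaps successively tend to infinity. The bound therefore improves to $C_1/k$ for every $k$, which proves (b).

(c) Apply (b) to two transmitting obstacles and to their composition (5). For all large $n$,
$$1-(\mu_1^-\mu_2^+)'\,(\lambda')^{2n}=\big(1-\mu_1^-\mu_2^+\lambda^{2n}\big)^\gamma .$$
First choose a pair with $\mu_1^-\mu_2^+\ne0$. Letting $n\to\infty$ forces $|\lambda'|=|\lambda|$, so $\gamma=1$. It follows that $(\mu_1^-\mu_2^+)'=\mu_1^-\mu_2^+$ for every transmitting pair. Fixing one member of the first pair and varying the other gives $\kappa^\pm$. ∎

### A.5 Proofs for Section 3

**Proof of Theorem 1.** Assume that $\theta$ and $\theta'$ are not opposed. All components are persistent, and all tracks have step $p$.

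Fix a connected triple $R$ and a component $j\notin R$ with no neighbour in $R$. Let $V_R$ be the set of nodes of $R$, and take distinct $y_1,y_2\in V_R$. Some component $h\in R$ contains neither of these nodes and has a node joined to one of them by an edge of $\mathcal G$. Say it is joined to $y_1$, and let $T$ be the track of $h$ through that node.

Since the summary graph is connected, $T$ is joined in $\mathcal G$ to a track $T_2$ of $j$. We apply Lemma 3 with $T_1=T$ and obstacles inside $V_R$.

*Step 1: every obstacle $U\supset T$ is transmitting.* Take track nodes $x_-,x_+$ far to either side of the obstacle. Let $U^\circ$ be the finite part of $U$ from $x_-$ to $x_+$. By (3) and (F3), $\tau\ne0$ if and only if the partial covariance $\Sigma_{U^\circ}(x_-,x_+)$ is non-zero.

Let all coefficients except $(A_p)_{hh}=1/2$ tend to zero. This covariance tends to a covariance along an isolated track, which is non-zero. So it does not vanish identically on $\Theta$, and it is non-zero at the generic $\theta$.

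*Step 2: if also $y_1\in U$, then $\psi_U^+(y_1)$ and $\psi_U^-(y_1)$ are not both zero.* Otherwise, by (3), the regression of $y_1$ on $(x_-,x_+)$ under $\Sigma_U$ vanishes. This regression is the same under $\Sigma_{U^\circ}$. By genericity it would then vanish on all of $\Theta$.

Now let all coefficients tend to zero except $(A_p)_{hh}=1/2$ and the coefficient of the edge joining $y_1$ to $T$. In the limit, $y_1$ is either a noisy copy of a node of an AR(1) track or an independent input to one. In both cases its regression coefficient on $x_+$ is non-zero, a contradiction.

*Step 3: the hypothesis of Lemma 3(c) holds.* The track through $y_1$ is joined to $T$ once every $p$ time steps. Three of its nodes therefore allow us to bypass the node $0$ of $T$. Taking a shortest bypass gives an induced bi-infinite path $U_0\subset V_R$ which avoids $0$ and agrees with $T$ outside a finite window. It is transmitting by regularity. The obstacle $U=T\cup U_0$ is transmitting by Step 1.

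Suppose $\mu^+(U)=0$. Since $\mu^+(T)=0$, equation (4) shows that $\psi_U^+$ vanishes on $U\setminus T$. It then solves the unperturbed recurrence on $T$, so it equals $\lambda^m$ there. Applying (4) to the non-empty set $Z=T\setminus U_0$ gives $\mu^+(U_0)<0$.

So $U$ or $U_0$ has $\mu^+\ne0$. The same argument applies to $\mu^-$.

*Step 4: recovering one correlation.* Let $U_n$ consist of $T$ and the nodes of $V_R$ with times in $[-n,n]$, for large $n$. By Step 2 we can choose $\psi\in\{\psi^+_{U_n},\psi^-_{U_n}\}$ with $\psi(y_1)\neq0$. Let $\kappa$ be the corresponding constant from Lemma 3(c). Put
$$a=\frac{\sqrt g\,\psi(y_1)}{\sqrt{\Sigma_{U_n}(y_1,y_1)}},\qquad b=\frac{\sqrt g\,\psi(y_2)}{\sqrt{\Sigma_{U_n}(y_2,y_2)}},$$
and let $r$ be the correlation of $y_1$ and $y_2$ under $\Sigma_{U_n}$.

For $Z\subset\{y_1,y_2\}$, the obstacle $U_n\setminus Z$ contains $T$ and so is transmitting. By (4) and Lemma 3(c), passing from $\theta$ to $\theta'$ multiplies each of
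$$a^2,\qquad b^2,\qquad \frac{a^2+b^2-2abr}{1-r^2}=a^2+\frac{(b-ra)^2}{1-r^2}=b^2+\frac{(a-rb)^2}{1-r^2}$$
by $\kappa$. As $a\ne0$, we have $\kappa>0$.

Take a distant track node with even label on the side belonging to $\psi$. By (3), the numbers $a$, $b$, $a-rb$ and $b-ra$ have the signs of its covariances with $y_1$, with $y_2$, with $y_1$ given $y_2$, and with $y_2$ given $y_1$. By (F2), none of these signs is reversed at $\theta'$. Hence $(a',b')=\sqrt\kappa\,(a,b)$, and
$$\frac{a-r'b}{\sqrt{1-r'^2}}=\frac{a-rb}{\sqrt{1-r^2}},\qquad \frac{b-r'a}{\sqrt{1-r'^2}}=\frac{b-ra}{\sqrt{1-r^2}}.$$
Adding and subtracting shows that
$$(a+b)\sqrt{\frac{1-r}{1+r}}\qquad\text{and}\qquad(a-b)\sqrt{\frac{1+r}{1-r}}$$
are unchanged when $r$ is replaced by $r'$. One of $a\pm b$ is non-zero, so $r=r'$.

*Step 5: conclusion.* Let $n\to\infty$. By (F2), and because $y_1,y_2$ were arbitrary, $\Sigma_{V_R}$ and $\Sigma'_{V_R}$ have the same correlations. Inverting these matrices shows that $K_{xy}/\sqrt{K_{xx}K_{yy}}$ is the same at $\theta$ and $\theta'$ for all $x,y\in V_R$.

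Every edge of $M$ lies in $V_R$ for some connected triple $R$. For two parents of a common child, choose $R$ to include the child's component. Thus $K'=\Lambda K\Lambda$, where $\Lambda$ is diagonal with entries $\sqrt{K'_{xx}/K_{xx}}$. These entries depend only on the component of $x$.

Since $K^{-1}$ is the covariance operator of the process, $\theta$ and $\theta'$ are equivalent. ∎

**Proof of Corollary 1.** Let $F$ be the generic subset of $\Theta_1$. By the Alexandrov–Urysohn theorem [10, Thm. 7.7], a non-empty zero-dimensional Polish space whose compact subsets have empty interior is homeomorphic to $\mathbb R\setminus\mathbb Q$. Proposition 1 shows that $F$ is non-empty and Polish.

Given $\theta\in F$, take a small closed ball around it in $\Theta_1$ consisting of regular parameters. Every point of its boundary is opposed to $\theta$. By compactness, finitely many partial covariances witness all these oppositions, and none of them vanishes anywhere on $F$. The points of $F$ in the ball at which these covariances have the same signs as at $\theta$ form an open and closed subset of $F$. So $F$ is zero-dimensional.

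Every ball contains two opposed parameters, and hence a non-generic one on the segment between them. Thus $F$ and its complement are both dense. A compact subset of $F$ with non-empty interior in $F$ would contain a whole ball, which is impossible.

The last claim follows because faithful parameters are generic and rescaling to $\Theta_1$ is continuous. ∎

**Proof of Proposition 2.** Let $x,y$ be $d$-connected given $B$. We must show that $\mathrm{Cov}(x,y\mid B)$ is not identically zero.

Let $W$ consist of $\{x,y\}\cup B$ and all nodes that have a child. This set is ancestral. Put $U=W\setminus B$. By the moralization criterion [11], $x$ and $y$ are connected within $U$ in $M(W)$. For $\Gamma=I_d$ and small coefficients,
$$\mathrm{Cov}(x,y\mid B)=\sum_{k\ge0}\big((I-K_U^W)^k\big)_{xy}.$$
Expand this into monomials indexed by walks. The terms of least degree come from walks without repeated nodes. A step of such a walk contributes either one coefficient with sign $+$, or two coefficients of edges into a childless node with sign $-$.

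Suppose there are $m$ steps of the second type. Then the monomial has $2m+e$ factors from edges into childless nodes, where $e$ is the number of childless nodes among $x,y$. So the monomial determines the sign $(-1)^m$, and the terms of least degree cannot cancel. ∎

**Proof of Theorem 2.** Each entry in Definition 3 is a single monomial, so every parameter is regular. Only $X$ is persistent. The tracks $T_1=\{X_{3m}\}$ and $T_2=\{X_{3m+1}\}$ are non-adjacent in $M$ and joined through $Y_1$. Both have $\lambda=b$ and $g=1/(1-b^2)$.

Observing $Y_0$ is an obstacle on $T_1$ which adds $a^2$ to one diagonal entry. The Sherman–Morrison formula gives
$$\tau=\frac1{1+a^2g},\qquad \mu^\pm=-\frac{a^2g}{1+a^2g}\neq0.$$

Suppose that $\theta$ and $\theta'$ are not opposed. Lemma 3(c) gives $|b|=|b'|$, and then Lemma 3(b) gives $|a|=|a'|$. Exchanging the tracks and observing $Y_2$ gives $|c|=|c'|$. The signs of $a,b,c$ are those of the covariances of $X_0$ with $Y_0$, $X_3$ and $Y_1$. Hence $\theta=\theta'$.

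By Propositions 1 and 2, the faithful set equals the generic set and has full measure. The proof of Corollary 1 now applies unchanged. ∎

### A.6 Proofs for Sections 4 and 5

**Proof of Theorem 3.** Choose tracks $T_1$ of $i$ and $T_2$ of $j$ which are joined in $\mathcal G$. They are non-adjacent in $M$. Let $a$ be a self-loop coefficient of $i$.

By (1), $\ell_2$ does not depend on $a$. For $T_1$, the entry $k_0$ has degree exactly two in $a$, and $k_1$ has degree at most one. So $\partial(k_0/k_1)/\partial a$ is a non-zero rational function. Almost every $\theta$ is therefore regular with $\partial\ell_1/\partial a\ne0$, and hence with $\partial\xi/\partial a\ne0$.

By Lemma 3(a), changing $a$ by $C(\theta)/N$ reverses the sign of a partial covariance within a window of length $N+O(1)$. This covariance vanishes at an intermediate value of $a$. It is non-zero at $\theta$, so its nodes are $d$-connected by the Markov property. Enlarging $C(\theta)$ absorbs the $O(1)$ and the divisibility condition on $N$. ∎

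**Proof of Corollary 2.** The Gaussian density of $(S_1,\dots,S_n)$ is continuous in $\theta$. By Scheffé's lemma, so is the rejection probability. It is at most $\alpha$ on a dense set, hence everywhere. ∎

**Proof of Proposition 3.**

*Item 1.* We use the positivity of inverse M-matrices, as in [7]. Take $\Gamma=I_d$ and all free coefficients equal to a small $\eta>0$. Any two parents of a node are adjacent in $\mathcal G$. So every edge of $M$ has $K_{xy}=-\eta+O(\eta^2)<0$, and this persists for nearby parameters.

Let $U$ be the complement of a finite set $B$, and let $c\geq\|K\|$. All terms of $K_U^{-1}=c^{-1}\sum_k(I-K_U/c)^k$ are entrywise non-negative. Thus $\mathrm{Cov}(x,y\mid B)>0$ whenever $x,y$ are connected within $U$ in $M$. This includes all $d$-connected pairs.

*Item 2.* We use the classical oscillation of a recurrence sequence with non-real dominant roots [6]. For $n>q$, the sequence $\gamma_n=\mathrm{Cov}(S^1_n,S^1_0)$ satisfies the recurrence with characteristic polynomial $\chi$.

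The determinant $\det(\gamma_{q+1+k+l})_{0\le k,l<dp}$ is rational in $\theta$ and not identically zero. To see this, let $A_p$ be half a cyclic permutation matrix and let all other coefficients vanish. Then $\gamma_n\neq0$ exactly when $dp$ divides $n$, so each row and column has exactly one non-zero entry. Wherever the determinant is non-zero, no shorter recurrence holds, so every simple dominant root contributes to $\gamma_n$.

The polynomial map $\theta\mapsto\chi$ is onto the monic polynomials of degree $dp$. Indeed, write such a polynomial as $\lambda^{dp}+\sum_{k<d}\lambda^{kp}f_k(\lambda)$ with $\deg f_k<p$, and use the companion matrix with last row $(-f_k(\lambda))_k$. The map is therefore open on a dense open set. Surjectivity and continuity of roots also give the last assertion of item 2.

Take a ball, arbitrarily close to the given parameter, on which the root condition holds and no coefficient vanishes. The graph is constant on this ball. By the above, it contains $\theta,\theta'$ with
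$$\gamma_n=c\,r^n\big(\cos(n\varphi+\omega)+o(1)\big),\qquad c,r>0,$$
and likewise at $\theta'$, where $\varphi\ne\varphi'$ lie in $(0,\pi)$ and $\varphi/\pi$ is irrational.

The product of the two cosines has Cesàro mean zero. Its modulus has positive lower mean, because the first argument is equidistributed and the second cosine has mean square $1/2$. Hence $\gamma_n\gamma_n'<0$ for some $n$. So $\gamma_n$ vanishes on the segment from $\theta$ to $\theta'$, although $S_0^1$ and $S_n^1$ are $m$-connected.

*Item 3.* By item 2, up to a null set, the interior of the faithful set lies in the region where the dominant root is real. Volumes of this region are computed in [4], and we include a short calculation.

Let $v_p$ be the volume of the stability region. It is parametrized by the partial autocorrelations $\pi_k\in(-1,1)$, with Jacobian $\prod_k(1-\pi_k)^{\lfloor k/2\rfloor}(1+\pi_k)^{\lfloor (k-1)/2\rfloor}$ [8]. The Durbin–Levinson recursion gives $\chi(1)=\prod_k(1-\pi_k)$. Put $m=\lfloor(p-1)/2\rfloor$. Integrating over stable monic polynomials $Q$ of degree $p-1$ yields
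$$\int Q(1)\,dQ=v_{p-1}\prod_{k=1}^m\frac{2k+2}{2k+1},\qquad v_p=2v_{p-1}\prod_{k=1}^m\frac{2k}{2k+1}.$$

The map $(r,Q)\mapsto(\lambda-r)Q(\lambda)$ has Jacobian $|Q(r)|$. After rescaling the roots of $Q$ by $r$, the probability of a real dominant root is
$$\frac2{v_p}\int_0^1r^{p(p+1)/2-1}\,dr\int Q(1)\,dQ=\frac{2(m+1)}{p(p+1)}\le\frac1p .$$

For $p=2$ this equals $1/3$. It remains to show that an AR(2) process with coefficients $a_1a_2\neq0$ and real roots is faithful. Replacing $S_t$ by $(-1)^tS_t$ and rescaling, assume $a_1>0$ and unit innovation variance.

If $a_2>0$, the non-zero off-diagonal entries of $K$ are $-a_1(1-a_2)$ and $-a_2$. Both are negative, so the argument of item 1 applies.

If $a_2<0$, the roots $\lambda_1,\lambda_2$ lie in $(0,1)$. The covariance operator is $L_1L_2L_2^\top L_1^\top$, where $L_k=(\lambda_k^{s-t}\mathbf 1_{s\ge t})_{s,t}$. Every minor of $L_k$ is zero or a non-negative integer power of $\lambda_k$. By the Cauchy–Binet formula, every minor of the covariance is a power series in $(\lambda_1,\lambda_2)$ with non-negative coefficients. If it vanishes at one point of $(0,1)^2$, it vanishes identically. The parameter is thus generic, and it is faithful by item 1 and Proposition 1. ∎
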